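# An exact solvability threshold and optimal error bounds for inverse mixed quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inverse mixed quasi-variational inequalities (IMQVI) in a Hilbert space, given by continuous mappings $A,g$, a convex term $f$ and a moving set $K(x)$. The generalized $f$-projection onto $K(x)$, with parameter $\rho$, is assumed to be $k$-Lipschitz in $x$. We define an explicit number $\kappa_\rho(A,g)$ and prove unique solvability whenever $A+\rho g$ is onto and $k<\kappa_\rho(A,g)$. Neither mapping has to be Lipschitz continuous or monotone. In dimension at least two the result is exact for every couple $(A,g)$: surjectivity cannot be dropped, and for each positive $k>\kappa_\rho(A,g)$ uniqueness fails for some $f$ and $K$. Under the same conditions we obtain the optimal constant in the residual error bound. For Lipschitz strongly monotone couples, we also examine when the Nesterov–Scrimali threshold for $f=0$ remains valid. If the projection condition holds at all points, it remains valid for every finite polyhedral $f$. Among convex $C^2$ functions in dimension at least two, it remains valid only for a multiple of $\|\cdot\|^2$ plus an affine function.

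**Keywords:** inverse mixed quasi-variational inequality; generalized $f$-projection operator; necessary and sufficient condition; error bound; residual function

## 1 Introduction

Inverse variational inequalities, proposed by He and Liu [1], describe equilibria in which the constraint acts on a response $Ax$ rather than on the variable $x$. Aussel *et al.* [2] allowed the constraint set to depend on $x$, and Li and Zou [3] added a convex term. The resulting inverse mixed quasi-variational inequality (IMQVI) in a real Hilbert space $H$ asks for $x\in H$ with $Ax\in K(x)$ and

$$\langle g(x),y-Ax\rangle+f(y)-f(Ax)\ge 0,\quad \forall y\in K(x). \tag{1.1}$$

Uniqueness theorems for such problems restrict the Lipschitz constant $k$ with which the projection onto $K(x)$ depends on $x$. Let $\alpha,\beta$ be Lipschitz constants of $g,A$, and let $(A,g)$ be a $\mu$-strongly monotone couple. For $A=I$ and $f=0$, Nesterov and Scrimali [4] proved that $k<\mu/\alpha$ suffices. Wachsmuth [5] showed that this bound is sharp, and improved it for gradient operators and translated sets. For (1.1), Li and Zou [3] assumed in addition that $g$ is $\lambda$-strongly monotone, and required

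$$\sqrt{\beta^2-2\rho\mu+\rho^2\alpha^2}+\rho\sqrt{1-2\lambda+\alpha^2}<\rho-k, \tag{1.2}$$

where $\rho$ is the parameter of the projection. For $g=I$ and $f=0$, this is also the criterion of Dey and Reich [6]. In that setting, Tran [7] recently weakened the hypotheses on $A$, assuming that a solution exists.

In this paper we replace (1.2) by an exact condition.

1. For continuous $A,g$, problem (1.1) is uniquely solvable if $A+\rho g$ is onto and $k$ is below the number $\kappa_\rho(A,g)$ in (2.2). If $\dim H\ge2$, these conditions characterize the couples for which unique solvability holds for all $(f,K)$ with $k$ below a given bound (Theorem 4.1). The single value $k=\kappa_\rho(A,g)$ is not decided.

2. Under the other hypotheses of [3], condition (1.2) can be replaced by
$$k<k^*(\rho):=\tfrac12\Big(\sqrt{\beta^2+2\rho\mu+\rho^2\alpha^2}-\sqrt{\beta^2-2\rho\mu+\rho^2\alpha^2}\Big), \tag{1.3}$$
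and by no larger bound (Theorem 4.2). We have $k^*(\rho)<\mu/\alpha$ whenever $\mu<\alpha\beta$, so a convex term can lower the threshold.

3. Suppose moreover that the projection condition holds at all points of $H$. Then $k<\mu/\alpha$ suffices for every finite polyhedral $f$. If $\dim H\ge2$, it fails to suffice for every convex $C^2$ function that is not a multiple of $\|\cdot\|^2$ plus an affine function (Theorem 4.3).

4. For $k<\kappa_\rho(A,g)$, the residual error bound holds with constant $1/(\kappa_\rho(A,g)-k)$, which is optimal if $\dim H\ge2$ (Theorem 5.1).

Some ingredients are known. The existence proof uses a Peaceman–Rachford iteration [8] and a telescoping argument of Caristi type [9]. Adly and Le [10] applied the related Douglas–Rachford method to state-dependent inclusions. For $A=I$, the two square roots in (1.3) occur in Giselsson's contraction factor for reflected resolvents [11]. Moving lines were used as counterexamples for $f=0$ in [5].

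## 2 Preliminaries

Throughout, $H\ne\{0\}$ is a real Hilbert space, $A,g:H\to H$ are continuous, and $\rho>0$. A *pair* $(f,K)$ consists of a mapping $K:H\to2^H$ with nonempty closed convex values and a function $f:H\to\mathbb R\cup\{+\infty\}$ that is proper, convex and lower semicontinuous on each $K(x)$.

**Definition 2.1** [12] Let $C$ be a nonempty closed convex set on which $f$ is proper, convex and lower semicontinuous. The generalized $f$-projection $P^{f,\rho}_Cz$ is the minimizer over $\xi\in C$ of
$$G(z,\xi)=\|z-\xi\|^2+2\rho f(\xi).$$

**Lemma 2.1** ([12]; [3, Lemma 2.1 and Theorem 3.3]) *The mapping $P=P_C^{f,\rho}$ is well defined and single-valued on $H$. Moreover:*

(i) *$a=Pz$ if and only if $a\in C$ and $\langle a-z,y-a\rangle+\rho f(y)-\rho f(a)\ge0$ for all $y\in C$;*

(ii) *$\langle Pz-Pw,z-w\rangle\ge\|Pz-Pw\|^2$ for all $z,w$. Hence $P$ and $2P-I$ are nonexpansive.*

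**Lemma 2.2** (see [13]) *A continuous strongly monotone mapping of $H$ into itself is onto. A continuous injection of $\mathbb R^n$ into itself has open range.*

**Definition 2.2** For $\mu>0$, we call $(A,g)$ a $\mu$-strongly monotone couple if
$$\langle Ax-Ay,g(x)-g(y)\rangle\ge\mu\|x-y\|^2,\quad\forall x,y\in H.$$

Put $S=A+\rho g$ and $D=A-\rho g$, and define the residual
$$e(x,\rho)=Ax-P^{f,\rho}_{K(x)}Dx. \tag{2.1}$$
By Lemma 2.1(i), $x$ solves (1.1) exactly when $e(x,\rho)=0$.

**Definition 2.3** The *threshold* of the couple $(A,g)$ is
$$\kappa=\kappa_\rho(A,g)=\inf_{x\ne y}\frac{\|Sx-Sy\|-\|Dx-Dy\|}{2\|x-y\|}\in[-\infty,\infty). \tag{2.2}$$

**Definition 2.4** Let $k\ge0$. A pair $(f,K)$ satisfies $(U_k)$ if
$$\big\|P^{f,\rho}_{K(x)}z-P^{f,\rho}_{K(y)}z\big\|\le k\|x-y\| \tag{2.3}$$
for all $x,y,z\in H$. It satisfies $(W_k)$ if (2.3) holds for all $x,y\in H$ at the single point $z=Dy$.

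**Remark 2.1**

(1) In [3], inequality (2.3) is assumed for all $z\in D(H)$. This lies between the weak condition $(W_k)$ and the uniform condition $(U_k)$. All our counterexamples satisfy $(U_k)$.

(2) The inequality displayed in [3] has $\rho f$ in place of $f$. The existence proof there solves the equation $e(x,\rho)=0$, which is equivalent to (1.1), so we use this normalization. The version with $\rho f$ is obtained by replacing $g$ with $g/\rho$ throughout.

## 3 Some properties of generalized $f$-projections onto moving sets

We begin with an estimate for the reflected projection
$$Tx=2P^{f,\rho}_{K(x)}Dx-Dx.$$
Since $S+D=2A$, we have $2e(x,\rho)=Sx-Tx$.

**Theorem 3.1** *If $(f,K)$ satisfies $(W_k)$, then for all $x\ne y$,*
$$\|Tx-Ty\|\le\|Dx-Dy\|+2k\|x-y\| \tag{3.1}$$
*and*
$$\|e(x,\rho)-e(y,\rho)\|\ge(\kappa-k)\|x-y\|. \tag{3.2}$$

*Proof* Write $P_x=P^{f,\rho}_{K(x)}$. Then
$$Tx-Ty=\big[(2P_x-I)Dx-(2P_x-I)Dy\big]+2\big[P_xDy-P_yDy\big].$$
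Lemma 2.1(ii) and $(W_k)$ give (3.1). Consequently
$$2\|e(x,\rho)-e(y,\rho)\|\ge\|Sx-Sy\|-\|Dx-Dy\|-2k\|x-y\|,$$
and (3.2) follows from (2.2). □

The next construction will show that nothing is lost in (3.2).

**Theorem 3.2** *Let $\dim H\ge2$, let $a_0,z_0,a,w\in H$ with $a\ne0$, and let*
$$m>\max\{0,\ \|a-w/2\|-\|w\|/2\}.$$
*Then there are a bounded linear operator $B$, a line $\Lambda$ and a continuous convex quadratic function $f$ such that $v=a-Bw$ satisfies $0<\|v\|<m$ and*
$$P^{f,\rho}_{\Lambda+\theta v}z=a_0+B(z-z_0)+\theta v,\quad\forall z\in H,\ \theta\in\mathbb R. \tag{3.3}$$

*Proof* We take $Bz=b\langle u,z\rangle u$, where the unit vector $u$ and the number $b\in(0,1)$ are chosen as follows.

If $w=0$, choose $u\perp a$ and $b=1/2$. Then $v=a$.

If $w\ne0$, the set $\{p:\|p\|^2<\langle p,w\rangle\}$ is the open ball with centre $w/2$ and radius $\|w\|/2$. Its distance from $a$ is less than $m$, so its points $p$ with $\|a-p\|<m$ form a nonempty open set. Since $\dim H\ge2$, we may choose such a point $p\notin\mathbb Ra$. Put $u=p/\|p\|$ and $b=\|p\|^2/\langle p,w\rangle$. Then $Bw=p$ and $v=a-p$.

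In both cases $\|v\|<m$, and $u,v$ are linearly independent. Let $q=1/b-1>0$, and choose a continuous linear functional $\ell$ with $\ell(u)=1$ and $\ell(v)=-\langle u,v\rangle/q$. Define
$$\Lambda=a_0+\mathbb Ru,\qquad \rho f(\xi)=\frac q2\,\ell(\xi-a_0)^2+\langle z_0-a_0,\xi\rangle.$$
For $\xi=a_0+\theta v+tu$ we obtain
$$\frac12\frac{d}{dt}G(z,\xi)=\langle\xi-z,u\rangle+q\big(t+\theta\ell(v)\big)+\langle z_0-a_0,u\rangle=(1+q)t-\langle z-z_0,u\rangle.$$
The minimum is therefore attained at $t=b\langle z-z_0,u\rangle$, which is (3.3). □

For $f=0$, condition $(U_k)$ does not involve $\rho$. We now prove that it is independent of $\rho$ for all functions
$$f(\xi)=\frac\sigma2\|\xi\|^2+\max_{1\le i\le N}\big(\langle c_i,\xi\rangle+d_i\big),\qquad\sigma\ge0,\ c_i\in H,\ d_i\in\mathbb R. \tag{3.4}$$
These include the $\ell_1$ and $\ell_\infty$ norms on $\mathbb R^n$. The sets $K(x)$ need not be polyhedral.

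**Theorem 3.3** *Let $f$ have the form (3.4). If $(f,K)$ satisfies $(U_k)$ for one parameter $\rho>0$, then it satisfies $(U_k)$, with the same $k$, for every parameter $r>0$.*

*Proof* Let $f_0$ be the maximum in (3.4). Completing the square gives
$$P^{f,r}_Cz=P_C^{f_0,\,r/(1+r\sigma)}\Big(\frac z{1+r\sigma}\Big),\quad\forall r>0,$$
so we may assume $\sigma=0$.

The subdifferential $\partial f(\xi)$ is then the convex hull of the $c_i$ that are active at $\xi$. In particular, it is one of finitely many compact polytopes. Since $f$ is continuous, the subdifferential sum rule [14] gives, for every $r>0$,
$$a=P_C^{f,r}z\iff \frac{z-a}r\in\partial f(a)+N_C(a), \tag{3.5}$$
where $N_C$ denotes the normal cone.

Fix $r$ and $z$, and put $\pi(y)=P^{f,r}_{K(y)}z$. Fix also $x$, and put $a=\pi(x)$, $p=(z-a)/r$ and $t=r/\rho$.

*Step 1: continuity.* By (3.5), $a=P^{f,\rho}_{K(x)}(a+\rho p)$. Hence $a'=P^{f,\rho}_{K(y)}(a+\rho p)$ satisfies $\|a'-a\|\le k\|y-x\|$. By (3.5) again,
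$$a'=P^{f,r}_{K(y)}\big(z+(t-1)(a-a')\big).$$
Nonexpansiveness now gives $\|\pi(y)-a\|\le(1+|t-1|)k\|y-x\|$. Thus $\pi$ is continuous.

Every $w\in K(x)$ equals $P^{f,\rho}_{K(x)}(w+\rho s)$ for $s\in\partial f(w)$. Hence $(U_k)$ also gives
$$\operatorname{dist}(w,K(y))\le k\|y-x\|,\quad\forall w\in K(x). \tag{3.6}$$

*Step 2: $\|\pi(y)-\pi(x)\|\le k\|y-x\|$ for all $y$ near $x$.* Otherwise there are $y_j\to x$ such that $a_j=\pi(y_j)$ satisfies $\|a_j-a\|>k\|y_j-x\|$. Write
$$\frac{z-a_j}{r}=s_j+n_j,\qquad s_j\in\partial f(a_j),\quad n_j\in N_{K(y_j)}(a_j).$$
After passing to a subsequence, $\partial f(a_j)$ is a fixed polytope $F$ and $s_j\to s\in F$. Since $a_j\to a$, we have $s\in\partial f(a)$ and $n_j\to n:=p-s$.

For $w\in K(x)$, (3.6) provides $w_j\in K(y_j)$ with $w_j\to w$. Passing to the limit in $\langle n_j,w_j-a_j\rangle\le0$ shows that $n\in N_{K(x)}(a)$.

We claim that $s+t(s_j-s)\in F$ for large $j$. Indeed, within its affine hull, $F$ is defined by finitely many linear inequalities. Those active at $s$ hold on the whole ray from $s$ through $s_j$, and the others hold near $s$.

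Now put $\tilde z=z+(\rho-r)s$. Then
$$\frac{\tilde z-a}\rho=s+tn,\qquad \frac{\tilde z-a_j}\rho=\big[s+t(s_j-s)\big]+tn_j.$$
By (3.5), $a=P^{f,\rho}_{K(x)}\tilde z$ and $a_j=P^{f,\rho}_{K(y_j)}\tilde z$ for large $j$. This contradicts $(U_k)$.

*Step 3: the global estimate.* Given $x,y$, consider the set of $\tau\in[0,1]$ with
$$\|\pi(x+\tau(y-x))-\pi(x)\|\le k\tau\|y-x\|.$$
It is closed and contains $0$, so it has a maximum $\tau_0$. Step 2, applied at $x+\tau_0(y-x)$, rules out $\tau_0<1$. Hence $\pi$ is $k$-Lipschitz. □

## 4 The existence and uniqueness results for IMQVI

For comparison, we state the main theorem of [3] in the present notation.

**Theorem LZ1** (Theorem 4.1 of [3]) *Let $g$ and $A$ be Lipschitz with constants $\alpha$ and $\beta$, let $g$ be $\lambda$-strongly monotone, and let $(A,g)$ be a $\mu$-strongly monotone couple. If (2.3) holds for all $x,y\in H$ and $z\in D(H)$, and (1.2) holds, then (1.1) has exactly one solution.*

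Our main result is the following characterization.

**Theorem 4.1** *Let $\dim H\ge2$, let $A,g:H\to H$ be continuous, and let $\rho,k_0>0$. The following statements are equivalent.*

(a) *For every $k\in[0,k_0)$ and every pair $(f,K)$ satisfying $(W_k)$, problem (1.1) has exactly one solution.*

(b) *For every $k\in[0,k_0)$ and every pair $(f,K)$ satisfying $(U_k)$ in which $f$ is a continuous convex quadratic function and all $K(x)$ are affine subspaces, problem (1.1) has exactly one solution.*

(c) *$A+\rho g$ is onto and $k_0\le\kappa_\rho(A,g)$.*

*The implication (c)$\Rightarrow$(a) holds in every dimension. Under (c), for each pair in (a), the iteration $x_{n+1}=S^{-1}Tx_n$ converges in norm to the solution from every starting point.*

*Proof* (c)$\Rightarrow$(a). We have $0\le k<\kappa$, so uniqueness follows from (3.2). Since $\|Sx-Sy\|\ge2\kappa\|x-y\|$, the mapping $S$ is bijective, and the iteration is well defined.

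Put $\delta_n=\|Sx_{n+1}-Sx_n\|$. By (3.1) and (2.2),
$$\begin{aligned}\delta_{n+1}=\|Tx_{n+1}-Tx_n\|&\le\|Dx_{n+1}-Dx_n\|+2k\|x_{n+1}-x_n\|\\&\le\delta_n-2(\kappa-k)\|x_{n+1}-x_n\|.\end{aligned}$$
Summing over $n$ gives
$$\sum_{n\ge0}\|x_{n+1}-x_n\|\le\frac{\delta_0}{2(\kappa-k)}.$$
Hence $x_n$ converges to some $x^*$. The mapping $S$ is continuous, and so is $T$ by (3.1). From $Sx_{n+1}=Tx_n$ we get $Sx^*=Tx^*$, that is, $e(x^*,\rho)=0$.

(a)$\Rightarrow$(b) is immediate.

(b)$\Rightarrow$(c). Given $c\in H$, take $K\equiv H$ and $f(\xi)=\|\xi-c\|^2/(2\rho)$. This pair satisfies $(U_0)$, and $P^{f,\rho}_Hz=(z+c)/2$. Thus $e(x,\rho)=(Sx-c)/2$, and (b) gives $c\in S(H)$.

Suppose now that $\kappa<k_0$. Choose $k$ with $\max\{\kappa,0\}<k<k_0$, and then $x_0\ne x_1$ with
$$\tfrac12\big(\|Sx_1-Sx_0\|-\|Dx_1-Dx_0\|\big)<m:=k\|x_1-x_0\|.$$
If $Ax_0=Ax_1$, both points solve (1.1) for $f=0$ and $K\equiv\{Ax_0\}$, contrary to (b). Otherwise, apply Theorem 3.2 with
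$$a_0=Ax_0,\quad z_0=Dx_0,\quad a=Ax_1-Ax_0,\quad w=Dx_1-Dx_0. \tag{4.1}$$
This is possible because $a-w/2=(Sx_1-Sx_0)/2$.

For an $l$-Lipschitz function $\theta:H\to\mathbb R$, put $K(x)=\Lambda+\theta(x)v$. By (3.3), the pair $(f,K)$ satisfies $(U_{l\|v\|})$, and
$$e(x,\rho)=Ax-Ax_0-B(Dx-Dx_0)-\theta(x)v. \tag{4.2}$$
In particular,
$$e(x_0,\rho)=-\theta(x_0)v,\qquad e(x_1,\rho)=(1-\theta(x_1))v. \tag{4.3}$$
Take for $\theta$ the function
$$\theta_0(x)=\frac{\langle x-x_0,x_1-x_0\rangle}{\|x_1-x_0\|^2}. \tag{4.4}$$
Then $l\|v\|=\|v\|/\|x_1-x_0\|<k$. By (4.3), both $x_0$ and $x_1$ solve (1.1), which contradicts (b). □

The surjectivity in (c) is often automatic.

**Proposition 4.1** *Let $\kappa_\rho(A,g)>0$. If $\dim H<\infty$, or if one of $A,g$ is onto, then $A+\rho g$ is onto.*

*Proof* The mapping $S$ is continuous and satisfies $\|Sx-Sy\|\ge2\kappa\|x-y\|$. It is therefore injective and has closed range. In finite dimension its range is also open by Lemma 2.2, so it equals $H$.

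In any dimension, the triangle inequality and (2.2) give
$$\min\{\|Ax-Ay\|,\ \rho\|g(x)-g(y)\|\}\ge\kappa\|x-y\|. \tag{4.5}$$
Moreover,
$$4\rho\langle Ax-Ay,g(x)-g(y)\rangle=\|Sx-Sy\|^2-\|Dx-Dy\|^2\ge0.$$
If $g$ is onto, it has a continuous inverse by (4.5). Then $S\circ g^{-1}=A\circ g^{-1}+\rho I$ is continuous and strongly monotone, hence onto by Lemma 2.2. If $A$ is onto, the same argument applies to $S\circ A^{-1}=I+\rho\,g\circ A^{-1}$. □

**Example 4.1** Let $\rho=1$, $Ax=-x$ and $g(x)=-(1+\|x\|^2)x$. Neither mapping is monotone, and $g$ is not Lipschitz. With $s=(\|x\|^2+\|y\|^2)/2$, we have
$$g(y)-g(x)=(1+s)(x-y)+\tfrac12\langle x+y,x-y\rangle(x+y).$$
Put $a=(Ax-Ay)/\|x-y\|$ and $b=(g(x)-g(y))/\|x-y\|$. Then $\|a\|=1$, $\langle a,b\rangle\ge1+s$ and $\|b\|\le1+3s$. The quotient in (2.2) equals
$$\frac{2\langle a,b\rangle}{\|a+b\|+\|a-b\|}\ge\frac{1+s}{2+3s}\ge\frac13 .$$
Since $A$ is onto, (1.1) is uniquely solvable for every pair satisfying $(W_k)$ with $k<1/3$.

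We now return to the constants of [3], under the following hypothesis.

**(H)** The mappings $g$ and $A$ are Lipschitz with constants $\alpha$ and $\beta$, and $(A,g)$ is a $\mu$-strongly monotone couple. Moreover, $\dim H<\infty$ or one of $A,g$ is onto.

By Lemma 2.2, the last requirement holds if $g$ is strongly monotone. Put
$$r_\pm=\sqrt{\beta^2\pm2\rho\mu+\rho^2\alpha^2}.$$
Since $\mu\le\alpha\beta$, we have $r_\pm\ge|\rho\alpha\pm\mu/\alpha|$. Therefore
$$r_++r_-\ge2\rho\alpha,\qquad k^*(\rho)=\frac{r_+-r_-}2=\frac{2\rho\mu}{r_++r_-}\le\frac\mu\alpha . \tag{4.6}$$
Both inequalities are strict if $\mu<\alpha\beta$. Also, $k^*(\rho)\to\mu/\alpha$ as $\rho\to\infty$.

**Theorem 4.2**

(i) *Assume (H). If $(f,K)$ satisfies $(W_k)$ with $k<k^*(\rho)$, then (1.1) has exactly one solution.*

(ii) *Let $\alpha,\beta,\mu,\rho>0$ with $\mu\le\alpha\beta$, and let $k>k^*(\rho)$. On $H=\mathbb R^2$ there are linear mappings $A$ and $g=\alpha I$ satisfying (H), and two pairs satisfying $(U_k)$ with convex quadratic $f$, such that (1.1) has more than one solution for the first pair and none for the second.*

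*Proof* (i) For $x\ne y$, define $a,b$ as in Example 4.1. Put $\nu=\|a\|^2+\rho^2\|b\|^2$ and $c=2\rho\langle a,b\rangle$. Then
$$2\rho\mu\le c\le\nu\le\beta^2+\rho^2\alpha^2,$$
and the quotient in (2.2) equals $\frac12(\sqrt{\nu+c}-\sqrt{\nu-c})$. On $0\le c\le\nu$, this expression is nondecreasing in $c$ and nonincreasing in $\nu$. Hence
$$\kappa_\rho(A,g)\ge k^*(\rho)>0. \tag{4.7}$$
Proposition 4.1 and Theorem 4.1 now apply.

(ii) Let $A$ be $\beta$ times the rotation through the angle $\arccos(\mu/(\alpha\beta))$. Then (H) holds, $\|Sx\|=r_+\|x\|$ and $\|Dx\|=r_-\|x\|$. In particular, $\kappa=k^*(\rho)$.

Use the construction (4.1) with $x_0=0$, a unit vector $x_1$ and $m=k$. The choice $\theta=\theta_0$ gives two solutions, as before.

Now take $\theta=\theta_0+1$, which has the same Lipschitz constant. The linear mapping $M=A-BD$ satisfies $Mx_1=v$. It is the residual (4.2) for $\theta\equiv0$, so it is injective by (3.2) with $k=0$. For the present $\theta$,
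$$e(x,\rho)=M\big(x-(\theta_0(x)+1)x_1\big).$$
A solution would therefore satisfy $x=(\theta_0(x)+1)x_1$. Applying the linear functional $\theta_0$ gives $\theta_0(x)=\theta_0(x)+1$, which is impossible. □

**Remark 4.1** Theorem 4.2(i) contains Theorem LZ1. Indeed, $\lambda\le\alpha$ gives $\sqrt{1-2\lambda+\alpha^2}\ge|1-\alpha|$. So (1.2) implies $k<\rho\alpha-r_-$, and $\rho\alpha-r_-\le k^*(\rho)$ by (4.6). The same estimate shows that (1.2) fails for every $k\ge0$ and $\rho>0$ once $\alpha\ge2$, whereas $k^*(\rho)$ is always positive.

It remains to ask for which functions $f$ the larger threshold $\mu/\alpha$ is valid. Fix $\rho>0$. We say that a continuous convex function $f:H\to\mathbb R$ *preserves the threshold $\mu/\alpha$* if (1.1) has exactly one solution whenever $A,g$ satisfy (H), with any constants, and $(f,K)$ satisfies $(U_k)$ with $k<\mu/\alpha$.

The value $k=\mu/\alpha$ can never be allowed. For $A=(\mu/\alpha)I$, $g=\alpha I$ and $K(x)=\{Ax+c\}$ with $c\ne0$, there is no solution, whatever $f$ is.

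**Theorem 4.3** *Fix $\rho>0$.*

(i) *Every function of the form (3.4) preserves the threshold $\mu/\alpha$.*

(ii) *Let $\dim H\ge2$, and let $f$ be convex and twice continuously Fréchet differentiable. Then $f$ preserves the threshold $\mu/\alpha$ if and only if $f-\frac\sigma2\|\cdot\|^2$ is affine for some $\sigma\ge0$.*

*Proof* (i) Choose $r$ so large that $k<k^*(r)$. By Theorem 3.3, $(U_k)$ holds with parameter $r$. Problem (1.1) does not depend on the parameter, so Theorem 4.2(i) applies with $r$ in place of $\rho$.

(ii) Sufficiency is the case $N=1$ of (i). Suppose that $f$ is not of the stated form. We construct a problem with two solutions.

*Step 1: some Hessian is not a multiple of $I$.* Assume that $\nabla^2f(\xi)=\sigma(\xi)I$ for all $\xi$. Given $\xi,\eta$, choose a unit vector $u\perp\xi-\eta$. Integration along the segment from $\eta+tu$ to $\xi+tu$ gives
$$\langle\nabla f(\xi+tu)-\nabla f(\eta+tu),u\rangle=0,\quad\forall t\in\mathbb R.$$
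Differentiating at $t=0$ yields $\sigma(\xi)=\sigma(\eta)$. Thus $\sigma$ is constant and $f$ has the excluded form.

Hence there are a point $\xi_0$ and a unit vector $u$ such that, with $Q=\nabla^2f(\xi_0)$, the vector $Qu$ is not a multiple of $u$.

*Step 2: choice of constants.* Let $v$ be the normalized component of $u$ orthogonal to $(I+\rho Q)u$. Then
$$\langle(I+\rho Q)u,v\rangle=0,\qquad c:=\langle u,v\rangle>0,\qquad\langle Qu,v\rangle=-c/\rho<0.$$
Fix $s>0$ with $\langle Qu,v+su\rangle<0$. Choose $\tau>0$ so small that, with $\xi_1=\xi_0+\tau(v+su)$,
$$\alpha:=-\frac{\langle\nabla f(\xi_1)-\nabla f(\xi_0),u\rangle}{\tau c}>0 \tag{4.8}$$
and
$$\big|\big\langle\big(I+\rho\nabla^2f(\xi_0+\theta v+tu)\big)u,v\big\rangle\big|\le\frac{sc}2\quad\text{for }0\le\theta\le\tau,\ 0\le t\le\tau s. \tag{4.9}$$

*Step 3: the moving set.* Put $\theta(x)=\min\{\tau,\max\{0,\langle x,v\rangle\}\}$ and
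$$K(x)=\{\xi_0+\theta(x)v+tu:\ 0\le t\le\tau s\}.$$
Fix $z\in H$, and let $\varphi(\theta,t)=\frac12G(z,\xi_0+\theta v+tu)$. On $[0,\tau]\times[0,\tau s]$ we have $\varphi_{tt}\ge1$, and $|\varphi_{t\theta}|\le sc/2$ by (4.9).

Let $t$ and $t'$ minimize $\varphi(\theta,\cdot)$ and $\varphi(\theta',\cdot)$ on $[0,\tau s]$. Optimality gives $(\varphi_t(\theta,t)-\varphi_t(\theta',t'))(t-t')\le0$. Hence
$$\begin{aligned}|t-t'|^2&\le\big(\varphi_t(\theta,t)-\varphi_t(\theta,t')\big)(t-t')\\&\le\big(\varphi_t(\theta',t')-\varphi_t(\theta,t')\big)(t-t')\le\frac{sc}2|\theta-\theta'|\,|t-t'|.\end{aligned}$$
Since $\theta(\cdot)$ is $1$-Lipschitz, $(U_k)$ holds with $k=1+sc/2$.

*Step 4: the mappings.* Define
$$g(x)=\alpha x-\nabla f(\xi_0),\qquad Ax=\xi_0+(1+sc)x+s\big(\langle v,x\rangle u-\langle u,x\rangle v\big).$$
The last term of $A$ is skew-symmetric, so (H) holds with $\mu=\alpha(1+sc)$. Thus $k<\mu/\alpha$.

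We have $A0=\xi_0\in K(0)$ and $A(\tau v)=\xi_1\in K(\tau v)$. The vector $g(x)+\nabla f(Ax)$ vanishes at $x=0$, and by (4.8) it is orthogonal to $u$ at $x=\tau v$. Since each $K(x)$ is a segment parallel to $u$ and $f$ is convex, both $0$ and $\tau v$ solve (1.1). □

**Remark 4.2** For $A=I$ and $f=0$, Theorem 4.3(i) is the theorem of Nesterov and Scrimali [4]. Part (i) shows that the corners of a polyhedral term do not lower their threshold. Part (ii) shows that a $C^2$ term lowers it for some couple as soon as one of its Hessians is not a multiple of the identity.

## 5 Optimal error bounds for IMQVI

Extending results of Aussel *et al.* [2], Li and Zou proved two estimates. For a fixed $\rho$ they can be written as follows.

**Theorem LZ2** (Theorems 5.1 and 5.3 of [3]) *Let $g$ and $A$ be Lipschitz with constants $\alpha$ and $\beta$, let $(A,g)$ be a $\mu$-strongly monotone couple, and let (2.3) hold for all $x,y\in H$ and $z\in D(H)$. Put*
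$$k_1=\frac{\rho\mu}{\rho\alpha+\beta},\qquad k_2=\frac\mu\alpha-\frac{\beta(\beta+8k)}{4\rho\alpha}.$$
*If $x^*$ solves (1.1) and $k<k_i$ for $i=1$ or $i=2$, then $\|x-x^*\|\le\|e(x,\rho)\|/(k_i-k)$ for all $x\in H$.*

The best constant is determined by the threshold.

**Theorem 5.1** *Let $A,g$ be continuous, and let $0\le k<\kappa=\kappa_\rho(A,g)$. If $(f,K)$ satisfies $(W_k)$ and $x^*$ solves (1.1), then*
$$\|x-x^*\|\le\frac{\|e(x,\rho)\|}{\kappa-k},\quad\forall x\in H. \tag{5.1}$$
*If $\dim H\ge2$, then for every such $A,g,\rho,k$, no smaller constant is valid for all pairs satisfying $(U_k)$. This remains true if $f$ is restricted to convex quadratic functions and the sets $K(x)$ to parallel lines.*

*Proof* Inequality (5.1) is (3.2) with $y=x^*$.

For optimality, let $\varepsilon>0$. Choose $x_0\ne x_1$ for which the quotient in (2.2) is less than $\kappa+\varepsilon$, and put $d=\|x_1-x_0\|$. By (4.5), $Ax_0\ne Ax_1$. Apply Theorem 3.2 with the data (4.1) and $m=(\kappa+\varepsilon)d$. For $\theta\equiv0$, (4.3) and (3.2) with $k=0$ give $\|v\|\ge\kappa d$.

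Now take $\theta=(kd/\|v\|)\theta_0$, with $\theta_0$ as in (4.4). The resulting pair satisfies $(U_k)$. By (4.3), $x_0$ solves (1.1), and
$$\|e(x_1,\rho)\|=\|v\|-kd<(\kappa-k+\varepsilon)\|x_1-x_0\|.$$
Since $\varepsilon$ is arbitrary, the constant in (5.1) cannot be reduced. □

**Theorem 5.2** *Let $g$ and $A$ be Lipschitz with constants $\alpha$ and $\beta$, and let $(A,g)$ be a $\mu$-strongly monotone couple. If $(f,K)$ satisfies $(W_k)$ with $k<k^*(\rho)$ and $x^*$ solves (1.1), then*
$$\|x-x^*\|\le\frac{\|e(x,\rho)\|}{k^*(\rho)-k},\quad\forall x\in H.$$
*No smaller constant depending only on $\alpha,\beta,\mu,\rho,k$ is valid, even in $\mathbb R^2$.*

*Proof* The proof of (4.7) does not use the last requirement of (H), so the bound follows from (5.1). The couple in Theorem 4.2(ii) has $\kappa=k^*(\rho)$, and Theorem 5.1 applied to it gives optimality. □

**Remark 5.1** For $k>0$, Theorem 5.2 strictly improves both bounds of Theorem LZ2. First, $r_++r_-\le2\sqrt{\beta^2+\rho^2\alpha^2}$, so (4.6) gives
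$$k^*(\rho)\ge\frac{\rho\mu}{\sqrt{\beta^2+\rho^2\alpha^2}}>k_1.$$
Second, the inequalities $r_+\ge\rho\alpha+\mu/\alpha$ and $2\rho\alpha r_-\le r_-^2+\rho^2\alpha^2$ give
$$k^*(\rho)\ge\frac\mu\alpha-\frac{\beta^2}{4\rho\alpha}>k_2 .$$
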